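\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bx}{\mathrm{Box}}

\begin{document}

\title{A Dichotomy for Independent Best-Response Dynamics on Networks of Subexponential Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy for Independent Best-Response Dynamics}
\institute{}
\maketitle

\begin{abstract}
In \emph{independent} best-response dynamics, each of the $n$ players of a network game revises her strategy with probability $p$ at every step. The potential argument gives fast convergence only when $p$ is small. We determine which games need such laziness on networks of \emph{subexponential growth}. We consider games built from a finite family of local potential games, with bounded integer weights and individual preferences. If the strategies can be ordered so that the family is \emph{supermodular}, and ties are broken by a fixed monotone rule, then for \emph{every} fixed $p\in(0,1)$ each player moves $O(1)$ times in expectation and an equilibrium is reached in $O(n)$ expected steps. The constants are not explicit. For every other family and \emph{every} $p\in(0,1)$, there are games on one-dimensional networks, with degrees and weights bounded in terms of $p$ and the family, whose worst-case convergence time is $2^{\Omega(n)}$. Subexponential growth cannot be replaced by any fixed exponential rate.
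\end{abstract}

\section{Introduction}

Many distributed systems consist of selfish agents who sit on the nodes of a network and react to the choices of their neighbors. When the interaction is a \emph{potential game} and the agents move one at a time, each move lowers a global function, and the system ends in a (pure Nash) \emph{equilibrium}. On grids and other slowly growing networks much more is true: the number of moves of each single player is bounded by a constant, however large the network is \cite{BabTam16}.

Agents who act on their own do not take turns. Penna and Viennot \cite{PenVie19} therefore studied \emph{independent} dynamics, in which each player is active at each step with some probability $p$. Two neighbors who move together can raise the potential. Penna and Viennot proved that the potential still decreases in expectation if the players are \emph{lazy}, meaning that $p$ is at most about the inverse of the weighted maximum degree. They also showed that, for constant $p$, the symmetric coordination game takes exponential time on complete bipartite graphs.

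These results leave open what happens in a large network with local interactions when the players are not lazy. Simultaneous moves then keep feeding the potential at many places. A region that has come to rest can be woken up by its neighbors, so local oscillations might sustain each other like an epidemic. Our question is for which games this can happen. The answer turns out to be the same for all $p\in(0,1)$.

\subsection{Our Contribution}

Fix a finite family $\Gamma$ of local potential games. A \emph{$\Gamma$-game} is obtained by placing weighted copies of these games on a network and giving each player a private preference over her strategies. Weights and preferences are integers, bounded independently of the number $n$ of players. We call $\Gamma$ \emph{orderable} if the strategies can be ordered so that all its games are supermodular, and \emph{frustrated} otherwise. Two-color coordination games and opinion games are orderable. Max-cut games and three-color coordination games are frustrated. Our main result is the following dichotomy (Theorem~\ref{th:dichotomy}).

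\begin{itemize}
\item If $\Gamma$ is orderable, \emph{any laziness is enough}. On networks of subexponential growth, for every fixed $p\in(0,1)$ and every initial configuration, each player moves $O(1)$ times in expectation, and the expected convergence time is $O(n)$ (Theorem~\ref{th:upper}). Here players use best responses, with a fixed monotone rule for ties.
\item If $\Gamma$ is frustrated, \emph{no fixed laziness is enough}. For every $p\in(0,1)$ there are $\Gamma$-games on one-dimensional networks, with degrees and weights depending only on $\Gamma$ and $p$, that take $2^{\Omega(n)}$ steps from some initial configuration (Theorem~\ref{th:frustrated}).
\end{itemize}

The upper bound is tight in $n$, and it fails at $p=1$, where two neighbors can swap colors forever. It also needs the assumption on growth. For every $\gamma>1$ there is a supermodular game that, for $p$ close to $1$, takes exponential time on networks of maximum degree three whose balls of radius $r$ have $O(\gamma^r)$ nodes (Corollary~\ref{cor:growth}).

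The local games may have more than two players. Thus, on slowly growing networks, our results also address the question of Penna and Viennot about general graphical potential games. Another consequence is that $\alpha$-synchronous majority automata on $\Z^d$, with any finite symmetric neighborhood and no move on ties, come to rest for every $\alpha<1$ (Corollary~\ref{cor:automata}).

The proof of the upper bound does not exhibit a function that decreases in expectation. It shows that a region which stays active for long must eventually trap itself. It uses a compactness argument and gives no explicit constant. For fixed $p$ this constant is at least exponential in the degree, by the lower bound of \cite{PenVie19}.

\subsection{Related Work}

For \emph{sequential} dynamics, Babichenko and Tamuz \cite{BabTam16} bound the number of moves of each player in all graphical potential games with bounded integer potentials on slowly growing graphs. They discount the potential with the distance from the player, a technique developed for majority dynamics in \cite{Mor95,GinHol00,TamTes15}. Our Lemma~\ref{le:weighted} is their argument with a boundary term. The dichotomy says that their bound survives independent activation exactly for the orderable families. For \emph{fully synchronous} majority dynamics there is a different decreasing function, which forces period two \cite{GolOli80,TamTes15}. Neither function need decrease when $0<p<1$. In this range the closest result is the bound $O(n\Delta_P^2)$ of \cite{PenVie19}, for pairwise games of weighted maximum degree $\Delta_P$ and $p=c/\Delta_P$ with a constant $c<1/2$.

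Independent activation is known in cellular automata as \emph{$\alpha$-synchronous} (or $\alpha$-asynchronous) updating; see the survey \cite{Fat14}. Simulations show phase transitions in $\alpha$ for many rules \cite{Fat09}. Regnault \cite{Reg13} proved such a transition for one rule on the line, and exponential lower bounds are known for the asynchronous minority rule on trees \cite{RouRegThi11}. In these two rules a cell also changes state when its neighbors are evenly split, whereas our players move only to gain. Our comparison with oriented percolation follows a classical method \cite{Dur84}.

The border between orderable and frustrated families is known in \emph{valued constraint satisfaction}. For a common strategy set, minimizing the potential of a $\Gamma$-game on an arbitrary network takes polynomial time if $\Gamma$ is orderable, and is NP-hard otherwise. This is due to Kolmogorov and \v{Z}ivn\'y \cite{KolZiv13}, extending \cite{DJKK08}, and we borrow from them the graph on pairs of strategies used in Section~\ref{sec:frustrated}. Our lower bound does not come from computational hardness, since on one-dimensional networks the potential can be minimized by dynamic programming.

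The monotonicity of best responses in supermodular games goes back to Topkis \cite{Top79}. Changing a bounded number of random bits at a bounded cost in probability is a standard device in percolation (see, e.g., \cite{BurKea89}). Section~\ref{sec:growth} adapts a familiar spectral argument for majority dynamics on expanders (see, e.g., \cite{MosNeeTam14}).

\section{Model (Graphical Potential Games)}\label{sec:model}

The players are the $n$ nodes of a graph $G$. Each of them has a finite set of strategies, and a \emph{configuration} $c$ assigns a strategy $c_u$ to every player $u$.

\paragraph{Graphical Potential Games.}
The game is given by a potential
\[
P(c)=\sum_K P_K(c_K)\enspace,
\]
where $K$ ranges over cliques of $G$, single nodes included, and each $P_K$ takes non-negative integer values. The gain of a player who changes her strategy equals the decrease of $P$. A \emph{better response} is a change that strictly decreases $P$, and a \emph{best response} is a strategy that minimizes $P$ given the strategies of the others. In an \emph{equilibrium} every player plays a best response. As in \cite{PenVie19}, the weighted maximum degree is
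\[
\Delta_P:=\max_u\sum_{K\ni u}\max P_K\enspace.
\]

\paragraph{Supermodular Games.}
A \emph{section} of a potential is a function $Q$ of two of its arguments, taken in either order, obtained by fixing all the others. For pairs of strategies $s=(a,a')$ and $s'=(b,b')$ let
\[
\delta_Q(s,s'):=Q(a,b)+Q(a',b')-Q(a,b')-Q(a',b)\enspace.
\]
Suppose that the strategy sets are totally ordered, and compare configurations coordinatewise. The game is \emph{supermodular} if $\delta_Q(s,s')\le0$ for all sections $Q$ of its potential, whenever $a<a'$ and $b<b'$. In words, the gain from raising one's strategy does not decrease when the others raise theirs, and the same holds for lowering.

\paragraph{Families of Games.}
A \emph{family} $\Gamma$ consists of finitely many strategy sets, called \emph{types}, and finitely many non-negative integer potentials, each for two or more players of prescribed types. In a \emph{$\Gamma$-game} every player has a type, and each nonzero term $P_K$ with $|K|\ge2$ is a positive integer multiple of a member of $\Gamma$. The terms with $|K|=1$, called \emph{preferences}, are arbitrary. The family is \emph{orderable} if the types can be totally ordered so that all its members are supermodular. In this case we fix such orders, and every $\Gamma$-game is supermodular. Otherwise $\Gamma$ is \emph{frustrated}.

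For example, take a single type. The potentials $|a-b|$ and $(a-b)^2$ on an interval of integers are orderable. The symmetric coordination game, whose potential is $1$ if $a\ne b$ and $0$ otherwise, is orderable with two colors and frustrated with three. The max-cut game, with two colors and potential $1$ if $a=b$ and $0$ otherwise, is frustrated.

\paragraph{Growth.}
A network has \emph{growth} $g$ if every ball of radius $r$ contains at most $g(r)$ nodes. The function $g$ is \emph{subexponential} if $g(r)=2^{o(r)}$. This includes lattices of any fixed dimension and any fixed range of interaction, and all their subgraphs.

\paragraph{Independent Best-Response Dynamics.}
Let $F_u(c)$ be the least best response of $u$ to $c$ that is at least $c_u$, or the greatest best response if there is no such strategy. In particular, a player who already plays a best response keeps it. Beyond this, the rule involves no choice if best responses are unique or if there are only two strategies.

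\begin{definition}
At step $t$, which leads from time $t$ to time $t+1$, each player $u$ is \emph{active} with probability $p_u^t$, independently of all other players and steps. The numbers $p_u^t$ are fixed in advance. Active players adopt $c_u^{t+1}=F_u(c^t)$, and the others keep their strategies. A player \emph{moves} when her strategy changes. The \emph{convergence time} is the first time at which the configuration is an equilibrium.
\end{definition}

We use two properties of the rule (see Appendix~\ref{app:rule} for the proof).

\begin{lemma}\label{le:rule}
In a supermodular game:
\begin{enumerate}
\item[(M)] if $c\le c'$, then $F_u(c)\le F_u(c')$;
\item[(S)] if $F_u(c)\neq c_u$, then against $c$ the strategy $F_u(c)$ is strictly better than every strategy between $c_u$ (included) and $F_u(c)$ (excluded).
\end{enumerate}
\end{lemma}

\subsubsection{The dichotomy.}
Our main result combines Theorems~\ref{th:upper} and~\ref{th:frustrated} below.

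\begin{theorem}\label{th:dichotomy}
Fix a family $\Gamma$ and $p\in(0,1)$, and let $p_u^t=p$ for all $u,t$.
\begin{enumerate}
\item If $\Gamma$ is orderable, then for every $W$ and every subexponential $g$, all $\Gamma$-games with $\Delta_P\le W$ on networks of growth $g$ converge in $O(n)$ expected steps from every configuration.
\item If $\Gamma$ is frustrated, then for some $W$ and some $g(r)=O(r+1)$, there are arbitrarily large $\Gamma$-games with $\Delta_P\le W$ on networks of growth $g$ that need $2^{\Omega(n)}$ expected steps from some configuration.
\end{enumerate}
\end{theorem}

\section{Networks With Supermodular Games}\label{sec:upper}

In this section we prove the upper bound. It holds even for exponential growth, provided that the rate is small in terms of $\Delta_P$.

\begin{theorem}\label{th:upper}
Fix positive integers $W,q$, a real $p\in(0,1)$, and a function $g$ such that $\sum_r g(r)\lambda^{-r}<\infty$, where $\lambda=1+\frac1{2W}$. There is a constant $C=C(W,q,p,g)$ with the following property. Consider a supermodular graphical potential game with $\Delta_P\le W$ and at most $q$ strategies per player, on a network of growth $g$, with any initial configuration. If $p_u^t\le p$ for all $u,t$, then every player moves at most $C$ times in expectation. If moreover $p_u^t\ge p_0>0$ for all $u,t$, then the expected convergence time is at most $Cn/p_0$.
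\end{theorem}

The last claim follows from the previous one, because at every step before convergence some player moves with probability at least $p_0$. Since $C$ does not depend on $n$, the theorem also covers infinite lattices.

\begin{corollary}\label{cor:automata}
Consider the majority rule on $\Z^d$ with a finite symmetric neighborhood, the cell itself excluded, and no move on ties. Let each cell be updated independently with probability $\alpha<1$ at every step. From every initial configuration, almost surely every cell changes state only finitely many times.
\end{corollary}

\begin{proof}
This rule is the best response in the symmetric coordination game. Up to time $H$, a cell behaves as in the finite game on the ball of radius $H+1$ around it. Hence its expected number of moves up to time $H$ is at most $C$, for all $H$.
\qed\end{proof}

\paragraph{Proof Idea.}
Suppose that the busiest player moves very often. Around a typical one of her moves, the players near her sweep the same ranges of strategies again and again. Let $m$ and $M$ be the configurations formed by the bottoms and by the tops of these ranges. By cancelling a bounded number of downward moves, we keep upward and downward moves apart for a while. The sequential potential argument then applies, and we deduce that the neighborhood reaches $M$. The modified evolution is not much less likely than the original one. So it is typical as well, and each player later returns to the bottom of her range. Symmetrically, some evolution reaches $m$, after which each player returns to the top. Together these give a cycle of better responses, up to a negligible boundary effect, which is impossible.

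\subsection{A Box Cannot Be Crossed in Both Directions}

Fix a game as in Theorem~\ref{th:upper} and a player $v$, and identify each strategy set with an interval of integers. Let $d(u)$ be the distance from $v$ to $u$, let $d(K)=\min_{u\in K}d(u)$, and let $B_r$ be the ball of radius $r$ around $v$. Define
\[
\Phi_r(c):=\sum_{K:\,d(K)\le r}\lambda^{-d(K)}P_K(c_K)\enspace,\qquad Z:=W\sum_{i\ge0}g(i)\lambda^{-i}\enspace.
\]
Then $0\le\Phi_r\le Z$, and $\Phi_r$ depends only on the strategies in $B_{r+1}$.

\begin{lemma}\label{le:weighted}
Consider a sequence of single-player moves from $c$ to $c'$ in which all moves of players in $B_r$ are better responses. Let $n_u$ be the number of moves of $u$. Then
\[
\frac12\sum_{u\in B_r}\lambda^{-d(u)}n_u\le\Phi_r(c)-\Phi_r(c')+W\lambda^{-r}\sum_{d(u)=r+1}n_u\enspace.
\]
\end{lemma}

\begin{proof}
A clique containing $u$ has $d(K)\in\{d(u)-1,d(u)\}$. A better response of $u\in B_r$ lowers $P$ by at least $1$, so the increment of $\Phi_r$ is at most $\lambda^{-d(u)}(-1+(\lambda-1)W)=-\lambda^{-d(u)}/2$. A move at distance $r+1$ raises $\Phi_r$ by at most $W\lambda^{-r}$. Other moves do not affect it.
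\qed\end{proof}

Fix $R\ge1$, depending only on $W,q,g$, such that
\begin{equation}\label{eq:R}
2qW\lambda^{-(R-1)}g(R)<1\enspace.
\end{equation}
A \emph{box} $[m,M]$ on a ball is the set of configurations $c$ of this ball with $m\le c\le M$. A \emph{run} is a finite sequence of configurations, each obtained from the previous one by activating some set of players. A run \emph{descends} a box $[m,M]$ on $B_R$ if, on $B_R$, it starts at $M$ and its coordinatewise minimum over time is $m$. It \emph{ascends} the box if, on $B_R$, it starts at $m$ and its coordinatewise maximum is $M$.

\begin{lemma}\label{le:cross}
A box $[m,M]$ on $B_R$ with $m_v<M_v$ cannot have both a descending run and an ascending run.
\end{lemma}

\begin{proof}
Let $c^0,c^1,\ldots$ descend the box, and let $w^t$ be the coordinatewise minimum of $c^0,\ldots,c^t$. If $w_u^{t+1}\ne w_u^t$, then
\[
w_u^{t+1}=F_u(c^t)<w_u^t\le c_u^t\enspace.
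\]
By (S), player $u$ strictly prefers $w_u^{t+1}$ to $w_u^t$ against $c^t$. By supermodularity she does so against every lower configuration. Hence the changes from $w^t$ to $w^{t+1}$, made one at a time, are better responses. On $B_R$ the resulting sequence leads from $M$ to $m$. Player $v$ moves at least once in it, and nobody moves more than $q$ times. Lemma~\ref{le:weighted} gives
\[
\tfrac12\le\Phi_{R-1}(M)-\Phi_{R-1}(m)+qW\lambda^{-(R-1)}g(R)\enspace.
\]
An ascending run gives the same inequality with $m$ and $M$ exchanged. The sum of the two contradicts \eqref{eq:R}.
\qed\end{proof}

\subsection{Typical Moves of the Busiest Player}

Suppose that Theorem~\ref{th:upper} is false for some $W,q,p,g$. Then there is a sequence of instances in which the largest expected number of moves of a player tends to infinity. By monotone convergence, this remains true if we stop each instance at a suitable finite time $H$. In each stopped instance let $v$ be a player whose expected number of moves is largest, and call this number $\nu$. Thus $\nu\to\infty$ along the sequence.

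We generate the dynamics as follows. For every $u$ and $t$ draw an \emph{up-bit} and a \emph{down-bit}, each equal to $1$ with probability $p_u^t$, all independently. Player $u$ adopts $F_u(c)$ if $F_u(c)>c_u$ and her up-bit is $1$, or if $F_u(c)<c_u$ and her down-bit is $1$. This gives the right distribution. Depending on the two bits, the new strategy is one of
\[
c_u,\qquad\max\{c_u,F_u(c)\},\qquad\min\{c_u,F_u(c)\},\qquad F_u(c)\enspace.
\]
By (M) it is non-decreasing in $c$. It is also non-decreasing in the up-bit and non-increasing in the down-bit. We refer to these facts as \emph{monotonicity}.

Let $\omega$ be the array of all bits, and let $N(\omega)$ be the number of moves of $v$ in the run generated by $\omega$. Let $\sigma_j$ be the first time by which $v$ has made $j$ moves, with $\sigma_j=0$ for $j\le0$ and $\sigma_j=H$ for $j>N(\omega)$. A \emph{marked run} is a pair $(\omega,j)$ with $1\le j\le N(\omega)$. The weights
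\[
\mu(\omega,j):=\Pr[\omega]/\nu
\]
form a probability distribution on marked runs. Let $\Bx_r[i,i']$ be the smallest box on $B_r$ that contains the run at all times in $[\sigma_i,\sigma_{i'}]$.

\begin{definition}
A marked run $(\omega,j)$ is \emph{$(r,\ell,k)$-regular} if $\ell<j\le N(\omega)-k\ell$ and the $k+1$ boxes $\Bx_r[j+i\ell,\,j+(i+1)\ell]$, for $-1\le i<k$, are equal.
\end{definition}

The index $i=-1$ is included so that the common box is determined by the run up to time $\sigma_j$. By the \emph{limiting probability} of an event we mean the upper limit of its $\mu$-probability along the sequence of instances.

\begin{lemma}\label{le:regular}
After passing to a subsequence of instances, the following hold for all $r$, $k$ and $\eta>0$.
\begin{enumerate}
\item For all large $\ell$, the limiting probability of not being $(r,\ell,k)$-regular is less than $\eta$.
\item For all large $\ell$ and all $\ell'\ge\ell$, the limiting probability that $\Bx_r[j,j+\ell]\ne\Bx_r[j,j+\ell']$ is less than $\eta$.
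\item For all $\ell$ and every player, the $\mu$-expected number of her moves between times $\sigma_j$ and $\sigma_{j+\ell}$ is at most $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the size of a box $[m,M]$ on $B_r$ be $\sum_u(M_u-m_u)$. This is an integer between $0$ and $qg(r)$, and a proper sub-box has smaller size. By a diagonal argument, we may assume that the $\mu$-expected size of $\Bx_r[j,j+\ell]$ tends to a limit $a_r(\ell)$, for all $r$ and $\ell$. The function $a_r$ is non-decreasing and bounded, so it has a limit $a_r(\infty)$. By Markov's inequality, the limiting probability in Item~2 is at most $a_r(\infty)-a_r(\ell)$, which tends to $0$.

For Item~1, the condition on $j$ fails with probability at most $(k+1)\ell/\nu$. Next, if $f(\omega,j)\in[0,1]$ is defined for all integers $j$, then the $\mu$-expectations of $f(\omega,j+i)$ and $f(\omega,j)$ differ by at most $|i|/\nu$. Hence the expected size of each of the $k+1$ boxes tends to $a_r(\ell)$. All of them are contained in $\Bx_r[j-\ell,j+k\ell]$, whose expected size tends to $a_r((k+1)\ell)$. So the limiting probability that one of them differs from this box is at most $(k+1)(a_r(\infty)-a_r(\ell))$.

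For Item~3, a given move falls between $\sigma_j$ and $\sigma_{j+\ell}$ for at most $\ell$ values of $j$, and every player makes at most $\nu$ moves in expectation.
\qed\end{proof}

\subsection{Reaching the Top of the Box}

Let $\eta=1/10$. We choose further constants in the following order.
\begin{enumerate}
\item An integer $k>2\lambda^R(Z+1)$.
\item An integer $\ell$ for which Items 1 and 2 of Lemma~\ref{le:regular} hold with $R,k,\eta$.
\item A radius $R'>R$ such that $W\lambda^{-R'}g(R'+1)\,k\ell<\eta$.
\item An integer $k'\ge2\lambda^{R'}(Z+1)$, and $\Lambda:=(2/(1-p))^{k'g(R')}$.
\item An integer $\ell'\ge k\ell$ for which Item 1 of Lemma~\ref{le:regular} holds with $R'$, $k'+4$ and $\eta/\Lambda$.
\end{enumerate}
Call a marked run \emph{good} if it satisfies these four conditions:
\begin{enumerate}
\item[(A)] it is $(R,\ell,k)$-regular;
\item[(B)] $\Bx_R[j,j+\ell]=\Bx_R[j,j+\ell']$;
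\item[(C)] the players at distance $R'+1$ make at most $\lambda^{R'}/W$ moves in total between $\sigma_j$ and $\sigma_{j+k\ell}$;
\item[(D)] it is $(R',\ell',k'+4)$-regular.
\end{enumerate}
Fix an instance far enough in the sequence. Each of (A), (B), (C) then fails with probability less than $\eta$, where for (C) we use Item~3 and Markov's inequality. Condition (D) fails with probability less than $\eta/\Lambda$. For a good marked run, let $[m,M]$ be the common box on $B_{R'}$ given by (D). Its restriction to $B_R$ is the common box in (A), because of (B).

\begin{lemma}\label{le:top}
To every good marked run $(\omega,j)$ one can assign a marked run $(\omega^+,j)$ so that:
\begin{enumerate}
\item for every set $\mathcal E$ of marked runs, the good $(\omega,j)$ with $(\omega^+,j)\in\mathcal E$ have total probability at most $\Lambda\mu(\mathcal E)$;
\item if $(\omega^+,j)$ satisfies (D), then some part of its run descends the restriction of $[m,M]$ to $B_R$.
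\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be the run generated by $\omega$. We define an auxiliary sequence $z$ up to time $\sigma_{j+k\ell}$. It agrees with $x$ up to time $\sigma_j$, and it always agrees with $x$ outside $B_{R'}$. A step $t$ with $\sigma_j\le t<\sigma_{j+k\ell}$ is \emph{rising} if some $u\in B_{R'}$ has $F_u(z^t)>z_u^t$ and up-bit $1$. The players in $B_{R'}$ update $z^t$ with the bits of $\omega$, except that in a rising step all their down-bits are replaced by $0$. By monotonicity, $z^t\ge x^t$ for all $t$.

In each step from time $\sigma_j$ on, the moves of $z$ inside $B_{R'}$ all have the same direction. By supermodularity they remain better responses when made one at a time, before the moves outside $B_{R'}$. Let $n_u$ count the moves of $u$ in $z$ from time $\sigma_j$ on. Lemma~\ref{le:weighted} and (C) give
\[
\sum_{u\in B_{R'}}\lambda^{-d(u)}n_u\le2(Z+1)\enspace.
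\]
So in this period $z$ makes fewer than $k$ moves in $B_R$ and at most $k'$ moves in $B_{R'}$. In particular there are at most $k'$ rising steps.

It follows that $z$ is constant on $B_R$ during one of the $k$ intervals $[\sigma_{j+i\ell},\sigma_{j+(i+1)\ell}]$, $0\le i<k$. During this interval $x_u$ takes the value $M_u$, for every $u\in B_R$. Since $z\ge x$, there is a time $\tau\in[\sigma_j,\sigma_{j+k\ell}]$ with
\begin{equation}\label{eq:top}
z^\tau\ge M\quad\text{on }B_R\enspace.
\end{equation}
Take the first such $\tau$, and let $s\in[\sigma_j,\tau]$ be the last time up to $\tau$ with $z^s=x^s$. Obtain $\omega^+$ from $\omega$ by setting to $0$ the down-bits of $B_{R'}$ in all rising steps $t$ with $s\le t<\tau$. Let $y$ be the run generated by $\omega^+$. It agrees with $x$ up to time $s$, so $(\omega^+,j)$ is a marked run with the same $\sigma_j$. Monotonicity gives $y\ge x$ at all times. Between $s$ and $\tau$, the sequences $y$ and $z$ use the same bits inside $B_{R'}$, and $z=x$ outside. By induction,
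\begin{equation}\label{eq:above}
y^t\ge z^t\qquad\text{for }s\le t\le\tau\enspace.
\end{equation}

\emph{Item 1.} At most $k'g(R')$ bits are changed from $1$ to $0$, so $\Pr[\omega]\le(1-p)^{-k'g(R')}\Pr[\omega^+]$. Now suppose that we know $(\omega^+,j)$ and the list of the original down-bits of $B_{R'}$ in the first, second, \ldots\ rising step. We can then recover $\omega$ by simulating $x$ and $z$ from time $\sigma_j$. Indeed, whether step $t$ is rising depends only on the simulation up to time $t$ and on the up-bits, which were not changed. If it is rising, we read the down-bits of $B_{R'}$ from the list. All other bits are those of $\omega^+$. Padding the list to $k'$ entries, we see that $(\omega^+,j)$ has at most $2^{k'g(R')}$ preimages. This proves Item~1.

\emph{Item 2.} Suppose that $(\omega^+,j)$ satisfies (D). Its common box is determined by the run up to $\sigma_j$, so it is again $[m,M]$. For $0\le i\le k'+3$, let $I_i$ be the interval $[\sigma_{j+i\ell'},\sigma_{j+(i+1)\ell'}]$ computed for $\omega^+$. During each $I_i$, the run $y$ stays in $[m,M]$, and $y_u$ takes the value $m_u$ for every $u\in B_{R'}$. By time $s$ player $v$ has made at most $j+k\ell\le j+\ell'$ moves, so $I_2$ starts after $s$.

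We claim that $I_{k'+3}$ starts after $\tau$. Otherwise the $k'+1$ intervals $I_2,\ldots,I_{k'+2}$ lie in $(s,\tau]$, and $z$ is constant on $B_{R'}$ during one of them. At the times $t$ of this interval we have $z^t\ge x^t\ge m$ on $B_{R'}$, and $z^t\ne x^t$ by the choice of $s$. Thus some $u\in B_{R'}$ has $z_u>m_u$ throughout the interval. By \eqref{eq:above}, $y_u$ does not take the value $m_u$ there, a contradiction.

By \eqref{eq:top} and \eqref{eq:above}, and since $y^\tau$ lies in the box, $y^\tau=M$ on $B_R$. Hence the part of $y$ from $\tau$ to the end of $I_{k'+3}$ is a descending run.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:upper}]
Supermodularity, (M) and (S) are preserved when all orders are reversed. So Lemma~\ref{le:top} has a mirror image, which erases up-bits, produces a marked run $(\omega^-,j)$, and yields an ascending run. Apply Item~1 and its mirror image to the set of marked runs that violate (D). With probability at least $1-6\eta>0$, the marked run $(\omega,j)$ is good and both $(\omega^+,j)$ and $(\omega^-,j)$ satisfy (D). The restriction of its box $[m,M]$ to $B_R$ then has a descending run and an ascending run. Since $v$ moves between $\sigma_j$ and $\sigma_{j+\ell'}$, we have $m_v<M_v$. This contradicts Lemma~\ref{le:cross}.
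\qed\end{proof}

\subsubsection{Tightness of the result.}
Play the symmetric coordination game with colors black and white on a cycle, and give every player a preference of $1$ for black. Black is the best response exactly when at least one neighbor is black. Starting from two adjacent black players, the black interval grows by at most two players per step, so convergence takes $\Omega(n)$ steps.

\section{An Exponential Lower Bound when the Family is Frustrated}\label{sec:frustrated}

We now show that every frustrated family can sustain activity on very simple networks. A \emph{ring of $N$ cells} is a network whose nodes are split into cells indexed by $\Z_N$, with edges only inside a cell or between consecutive cells. If the cells have bounded size, the growth is linear.

\begin{theorem}\label{th:frustrated}
Let $\Gamma$ be frustrated and let $p_u^t=p\in(0,1)$ for all $u,t$. There is a constant $W=W(\Gamma,p)$ such that for every $N\ge3$ there is a $\Gamma$-game with $\Delta_P\le W$, on a ring of $N$ cells with at most $W$ players each, with the following property. From some initial configuration, the convergence time exceeds $2^N$ with probability at least $1-4N2^{-N}$. All best responses that occur are unique.
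\end{theorem}

\paragraph{Proof Idea.}
A frustrated family contains a cycle of heavy edges that cannot all be satisfied. The two ends of the unsatisfied edge are nearly indifferent, so a very weak signal can make both want to move. If they move together, two more heavy edges become unsatisfied, and the potential so gained pays for a strong output pulse. This gives an \emph{amplifier}. It can always be reset, and its success probability does not depend on its gain. One pulse can therefore trigger so many amplifiers that, with high probability, some of them succeed.

\subsection{From Frustration to Spins}

A \emph{switch} is an ordered pair $s=(a,a')$ of distinct strategies of one type. Its reverse is $\bar s=(a',a)$. Write $s\sim s'$ if $\delta_Q(s,s')<0$ for some section $Q$ of a member of $\Gamma$. This defines an undirected graph on switches, possibly with loops. Reversing one switch changes the sign of $\delta_Q$, so $s\sim s'$ implies $\bar s\sim\bar s'$. The next two lemmas are proved in Appendices~\ref{app:walk} and~\ref{app:spins}. The first is essentially known from valued constraint satisfaction \cite{KolZiv13}.

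\begin{lemma}\label{le:walk}
If $\Gamma$ is frustrated, there is a walk $s_0\sim s_1\sim\cdots\sim s_\ell$ with $s_\ell=\bar s_0$.
\end{lemma}

\begin{lemma}\label{le:spins}
Consider a game with strategies $x_u\in\{-1,+1\}$, no ties, and potential
\[
-\sum_{uv}J_{uv}x_ux_v-\sum_uf_ux_u
\]
with integer coefficients. Suppose that each player $u$ can be labeled by a switch $s_u$ so that $s_u\sim s_v$ when $J_{uv}>0$, and $s_u\sim\bar s_v$ when $J_{uv}<0$. Then its dynamics are reproduced by a $\Gamma$-game, with unique best responses, that has for each edge a bounded number of additional players who never move. The value of $\Delta_P$ is bounded in terms of $\Gamma$ and $\max_u(|f_u|+\sum_v|J_{uv}|)$.
\end{lemma}

So it suffices to build a labeled game with strategies $\pm1$. We call $J_{uv}$ the \emph{weight} of the edge $uv$, and we say that the edge is \emph{violated} if $J_{uv}x_ux_v<0$. We use the same symbol for a player and for her strategy. Extend the walk of Lemma~\ref{le:walk} by $s_{i+\ell}=\bar s_i$, so that $s_i\sim s_{i+1}$ for all $i\ge0$.

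\subsection{The Construction}

Each cell consists of $\kappa$ amplifiers, where $\kappa$ will be chosen later. Set
\[
A=18\ell^2+1,\qquad B=A+1,\qquad S=2\kappa B+1,\qquad V=S+1\enspace.
\]
An amplifier of cell $i$ has the following parts.
\begin{itemize}
\item A \emph{cycle} $r_0,\ldots,r_{3\ell-1}$, where $r_j$ has label $s_j$. The edges $r_jr_{j+1}$ have weight $V$, and the closing edge $r_{3\ell-1}r_0$ has weight $-V$. The players $r_0,r_\ell,r_{2\ell}$ are the \emph{taps}, and their \emph{targets} are $+1,-1,+1$.
\item An \emph{output} $o$ with label $s_1$ and potential term $-S(1+o)(r_0-r_\ell+r_{2\ell}-2)$.
\item A \emph{sensor} $e$ with label $s_\ell$ and potential term $Be\left(\sum_{o'}(1+o')-1\right)$, where $o'$ ranges over the $2\kappa$ outputs of cells $i-1$ and $i$.
\item A \emph{buffer} $b$ with label $s_{\ell+1}$, joined to $e$ by an edge of weight $A$.
\item For each $j$, a \emph{wire} from $b$ to $r_j$. This is a path with new inner nodes and labels $s_{\ell+1},s_{\ell+2},\ldots,s_{j+4\ell}=s_j$. It has $L=j+3\ell-1\le6\ell$ edges, with weights $L,L-1,\ldots,1$ in this order.
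\end{itemize}
The labels satisfy the condition of Lemma~\ref{le:spins}, because $s_\ell=s_{3\ell}=\bar s_0$ and $s_{2\ell}=s_0$.

A cell is \emph{on} if one of its outputs is $+1$. Cell $i$ is \emph{inhibited} if cell $i-1$ or cell $i$ is on. There are no ties, and the best responses are as follows.
\begin{itemize}
\item A sensor plays $-1$ if its cell is inhibited and $+1$ otherwise, since $B>A$.
\item A buffer copies its sensor, since $A>3\ell\cdot6\ell$. An inner node of a wire copies its predecessor.
\item An output plays $+1$ exactly when all three taps equal their targets, since $S>2\kappa B$.
\item A player of the cycle stays if neither of her two cycle edges is violated, and changes if both are, since $2V>2S+1$. If exactly one is violated, she copies the last inner node of her wire, unless she is a tap and $o=+1$, in which case she plays her target.
\end{itemize}
The \emph{core} of an amplifier consists of the inner nodes of the wires, the cycle and the output. Its rules involve only the core and the buffer, and they do not depend on $\kappa$.

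\begin{lemma}\label{le:rest}
For each value $h$ of the buffer, the core has exactly one configuration in which none of its players wants to move. In it, the wires and the cycle are equal to $h$, and $o=-1$.
\end{lemma}

\begin{proof}
This configuration is at rest by the rules above. Conversely, consider a core at rest. The wires are equal to $h$, and no player has two violated cycle edges. So an end of a violated cycle edge is equal to $h$, unless it is a tap and $o=+1$. On the other hand, a violated edge of weight $V$ has an end equal to $-h$.

If $o=-1$, no edge of weight $V$ can be violated, so the cycle is constant. The closing edge is then violated, and the constant is $h$.

If $o=+1$, the taps equal their targets. Each of the three arcs between consecutive taps then contains a violated edge. If $h=+1$, the violated edges of the first two arcs both touch $r_\ell$, the only tap equal to $-1$. If $h=-1$, every violated edge of weight $V$ touches $r_0$ or $r_{2\ell}$, and so does the closing edge. In both cases some player has two violated cycle edges, a contradiction.
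\qed\end{proof}

In particular, no cell is on in an equilibrium. The \emph{firing schedule} of an amplifier is the following sequence of activations, in which all unlisted players of the amplifier are inactive:
\begin{enumerate}
\item the sensor;
\item the sensor and the buffer together;
\item the $c$ players of the core, one at a time in a fixed order, repeated $2^c$ times;
\item the buffer, and then the inner nodes of each wire, one at a time along the wire;
\item $r_0$ and $r_{3\ell-1}$ together;
\item $r_{3\ell-2},r_{3\ell-3},\ldots,r_{2\ell}$, one at a time (none if $\ell=1$), and finally $o$.
\end{enumerate}
Let $T$ be its number of steps, and let $\pi>0$ be the probability that a given amplifier follows it from a given time. Both depend only on $\ell$ and $p$.

\begin{lemma}\label{le:fire}
Suppose that an amplifier, in any state, follows the firing schedule from time $t$.
\begin{enumerate}
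\item[(a)] If its cell is inhibited at time $t$ but not at time $t+1$, then its output is $+1$ at time $t+T$.
\item[(b)] If its cell is inhibited throughout $[t,t']$, where $t'\ge t+T$, then its output is $-1$ at time $t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases the buffer is $-1$ after Phase~2. In Phase~3 every move lowers the sum of the potential terms of the wires, the cycle and the output. So the core makes fewer than $2^c$ moves. It makes at least one in every round until it is at rest, and hence it reaches the configuration of Lemma~\ref{le:rest} with $h=-1$. In case (b) the sensor is $-1$ as well, and no player of the amplifier moves again while the cell is inhibited.

In case (a) the sensor is $+1$ after Phase~2, so Phase~4 sets the buffer and the wires to $+1$. The closing edge is the only violated edge of the cycle, and both its ends become $+1$ in Phase~5. In Phase~6 each listed player of the cycle has exactly one violated cycle edge when her turn comes, and becomes $+1$. The taps then equal their targets, and $o$ becomes $+1$.
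\qed\end{proof}

\subsection{Survival of the Activity}

Let $\kappa\ge T$. A cell is \emph{reliable at time $t$} if some amplifier of the cell follows the firing schedule from time $t$, and each of its amplifiers follows the whole schedule at least once between times $t$ and $t+\kappa$. This event depends only on the activations in the cell during these $\kappa$ steps. It fails with probability at most
\[
\eps_\kappa:=(1-\pi)^\kappa+\kappa(1-\pi)^{\lfloor\kappa/T\rfloor}\enspace.
\]

\begin{lemma}\label{le:spread}
If cell $i$ is inhibited at time $t$, and cells $i-1$ and $i$ are reliable at all times in $[t,t+2\kappa]$, then cell $i$ is on at some time in $(t,t+3\kappa]$.
\end{lemma}

\begin{proof}
Suppose that cell $i$ is inhibited throughout $[t,t+2\kappa]$. By Lemma~\ref{le:fire}(b) it is never on in $[t+\kappa,t+2\kappa]$. So cell $i-1$ is on, and hence inhibited, throughout this last interval. By Lemma~\ref{le:fire}(b) again, cell $i-1$ is not on at time $t+2\kappa$, a contradiction. Therefore cell $i$ is inhibited at some time $t'\in[t,t+2\kappa)$ but not at time $t'+1$. By Lemma~\ref{le:fire}(a) it is on at time $t'+T$.
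\qed\end{proof}

We conclude with a standard contour estimate, proved in Appendix~\ref{app:contour}.

\begin{lemma}\label{le:contour}
Let $N\ge3$. Suppose that each site of $\Z_N\times\{0,1,\ldots\}$ is randomly declared open or closed, and also wet or dry, so that:
\begin{itemize}
\item all sites $(i,0)$ are wet;
\item if $(i,j)$ is wet and open, then $(i,j+1)$ and $(i+1,j+1)$ are wet;
\item for every $m$, any $m$ given sites are all closed with probability at most $6^{-8m}$.
\end{itemize}
Then row $H$ is entirely dry with probability at most $4NH\,4^{-N}$.
\end{lemma}

\begin{proof}[of Theorem~\ref{th:frustrated}]
Start from any configuration in which all outputs are $+1$. Let $I_j=[3\kappa j,3\kappa(j+1))$. Call $(i,j)$ wet if cell $i$ is on at some time in $I_j$. Call it open if cells $i-1$, $i$, $i+1$ are reliable at all times in $I_j\cup I_{j+1}$.

Suppose that $(i,j)$ is wet and open, and let $i'\in\{i,i+1\}$. Cell $i'$ is inhibited at some time in $I_j$; let $t$ be the last one. By Lemma~\ref{le:spread}, cell $i'$ is on at some time in $(t,t+3\kappa]$. It is inhibited at that time, which therefore belongs to $I_{j+1}$. So $(i',j+1)$ is wet.

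A site is closed with probability at most $18\kappa\eps_\kappa$. This event depends only on the activations in three consecutive cells during $I_j\cup I_{j+1}\cup I_{j+2}$. Among any $m$ sites we can choose at least $m/25$ for which these sets of activations are disjoint. Since $\pi$ and $T$ do not depend on $\kappa$, we can fix $\kappa$, depending only on $\Gamma$ and $p$, so that $18\kappa\eps_\kappa\le6^{-200}$. Lemma~\ref{le:contour} now applies with $H=2^N$. With probability at least $1-4N2^{-N}$, some cell is on at a time later than $2^N$, and the dynamics have not converged by then. Lemma~\ref{le:spins} turns the construction into a $\Gamma$-game whose cell size and $\Delta_P$ do not depend on $N$.
\qed\end{proof}

\section{Networks of Exponential Growth}\label{sec:growth}

In this section we show that supermodularity alone does not give fast convergence, even when the degree is bounded.

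\begin{theorem}\label{th:expander}
For every $\rho<1$ there are a two-player supermodular potential game and $p_1<1$ with the following property. Let $G$ be a connected bipartite graph of maximum degree $\Delta$, whose random walk has all eigenvalues other than $\pm1$ in $[-\rho,\rho]$. If this game is played on every edge, and $p_u^t\ge p_1$ for all $u,t$, then from some configuration the expected convergence time is $2^{\Omega(n/\Delta)}$.
\end{theorem}

\begin{corollary}\label{cor:growth}
For every $\gamma>1$ there are a two-player supermodular potential game, a probability $p<1$, and arbitrarily large networks of maximum degree three and growth $O(\gamma^r)$, on which the worst-case expected convergence time is $2^{\Omega(n)}$.
\end{corollary}

\begin{proof}
Take a family of cubic expanders \cite{HooLinWig06}, and replace each edge by a path of even length $L$, where $2^{1/L}\le\gamma$. The resulting graphs are bipartite and have growth $O(L\,2^{r/L})$. Their edge expansion is bounded below by a positive constant that depends on $L$. Cheeger's inequality and the symmetry of the spectrum of a bipartite graph give a common $\rho<1$.
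\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:expander}]
Choose an integer $k\ge1$ with $\beta:=(1+1/k)\rho<1$. The strategies are the integers in $[-k,k]$, and every edge has the potential
\[
P_{uv}(a,b)=k(a-b)^2+2(k^2-ab)\enspace.
\]
This game is supermodular. Let $\mathsf A$ be the operator that averages a function over the neighbors of each node. A best response of $u$ is a strategy nearest to $(1+1/k)(\mathsf Ac)_u$.

Let $\chi_u=\pm1$ indicate the side of $u$, and start from $c_u^0=k\chi_u$. We measure the deviation from a perfect oscillation by
\[
\xi_u^t:=k-(-1)^t\chi_uc_u^t\in[0,2k]\enspace.
\]
If $u$ is active at step $t$, then $k-\xi_u^{t+1}$ is a strategy nearest to $k+1-(1+1/k)(\mathsf A\xi^t)_u$. Hence
\begin{equation}\label{eq:contract}
\xi_u^{t+1}\le\max\left\{0,\ (1+1/k)(\mathsf A\xi^t)_u-\tfrac12\right\}\enspace.
\end{equation}
Give node $u$ the mass $\deg(u)/(2|E(G)|)$, and let $\|\cdot\|$ be the corresponding $L^2$ norm. Suppose that $\|\xi^t\|\le1/6$, which holds for $t=0$. Write $\xi^t=\bar\xi+f$, where $\bar\xi$ is equal on each side to the mean of $\xi^t$ on that side. Each side has mass $1/2$, so $\bar\xi\le\sqrt2/6$ and $(1+1/k)\mathsf A\bar\xi<1/2$ everywhere. By \eqref{eq:contract}, every active player has $\xi_u^{t+1}\le(1+1/k)|(\mathsf Af)_u|$. Moreover $\|\mathsf Af\|\le\rho\|f\|\le\rho/6$. Let $\theta:=((1-\beta)/(12k))^2$. If the inactive players have mass at most $\theta$, we obtain
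\[
\|\xi^{t+1}\|\le\beta/6+2k\sqrt\theta=1/6\enspace.
\]
Set $p_1=1-\theta/2$. The squares of the masses sum to at most $\Delta/n$. By Hoeffding's inequality, the inactive mass exceeds $\theta$ in a given step with probability at most $\exp(-\theta^2n/(2\Delta))$. Until this happens we have $\|\xi^t\|\le1/6$ and $\|\xi^{t+1}\|\le1/6$. Then $c^t$ is not an equilibrium, since $c^{t+1}=c^t$ would give $\xi^t+\xi^{t+1}=2k$ everywhere.
\qed\end{proof}

\section{Conclusion}

On networks of subexponential growth, the effect of simultaneous moves is decided by one property of the local games:
\begin{itemize}
\item For an \emph{orderable} family, with bounded weights and preferences, every fixed $p\in(0,1)$ gives a bounded expected number of moves per player, as with sequential moves (Theorem~\ref{th:upper}).
\item For a \emph{frustrated} family, the activation probability has to depend on the weighted degree, as it does in \cite{PenVie19}. Every fixed $p$ is too large for some one-dimensional network (Theorem~\ref{th:frustrated}).
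\end{itemize}

Several questions remain. We do not know the true size of the constant in Theorem~\ref{th:upper}, for instance whether it is exponential in a polynomial of the degree for majority dynamics on lattices of fixed dimension. Trees and planar graphs can grow exponentially but contain no large expanders, and it is open whether supermodular games with bounded $\Delta_P$ converge on them in polynomial time for all $p<1$. Finally, Theorem~\ref{th:frustrated} uses weights and preferences, and a classification without them would be of interest.

\appendix

\section{Postponed Proofs}

\subsection{Proof of Lemma~\ref{le:rule}}\label{app:rule}

\begin{proof}
Let $c\le c'$, $a=F_u(c)$ and $b=F_u(c')$, and suppose that $a>b$. Strategy $a$ is at least as good as $b$ against $c$, and hence against $c'$. Strategy $b$ is at least as good as $a$ against $c'$, and hence against $c$. So both are best responses to both configurations. Since $b$ is not the greatest best response to $c'$, we have $b\ge c'_u\ge c_u$. The definition of $F_u(c)$ then gives $a\le b$, a contradiction. This proves (M). Property (S) holds because, by the definition of $F_u$, none of the strategies in question is a best response.
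\qed\end{proof}

\subsection{Proof of Lemma~\ref{le:walk}}\label{app:walk}

\begin{proof}
Suppose that no switch is connected to its reverse. Reversal then pairs up the connected components of the graph. Choose one component from each pair, and call the switches in the chosen components \emph{positive}. Exactly one of $s$ and $\bar s$ is positive. If $s$ and $s'$ are positive, then $s\not\sim\bar s'$, so $\delta_Q(s,s')\le0$ for all sections $Q$ of the matching types.

For a strategy $a$ let
\[
\varphi(a):=\sum_{Q}\ \sum_{s'=(b,b')}\bigl(Q(a,b)-Q(a,b')\bigr)\enspace.
\]
Here $Q$ ranges over the sections whose first argument has the type of $a$, and $s'$ ranges over the positive switches of the type of the second argument. For a positive switch $s=(a,a')$ we get
\[
\varphi(a')-\varphi(a)=-\sum_Q\sum_{s'}\delta_Q(s,s')\ge0\enspace,
\]
and the inequality is strict unless $\delta_Q(s,\cdot)$ vanishes for all $Q$.

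Order each type by increasing $\varphi$, breaking ties arbitrarily. Let $s=(a,a')$ and $s'=(b,b')$ with $a<a'$, $b<b'$ and $\delta_Q(s,s')\ne0$. If $\bar s$ were positive we would have $\varphi(a)>\varphi(a')$, so $s$ is positive. The same argument, with the arguments of $Q$ exchanged, shows that $s'$ is positive. Hence $\delta_Q(s,s')\le0$, and $\Gamma$ is orderable.
\qed\end{proof}

\subsection{Proof of Lemma~\ref{le:spins}}\label{app:spins}

\begin{proof}
Player $u$ gets the type of $s_u=(a,a')$, with $a$ standing for $-1$ and $a'$ for $+1$. For each edge $uv$, the labeling provides a section $Q$ of a member of $\Gamma$ such that $\delta_{uv}:=\delta_Q(s_u,s_v)$ and $J_{uv}$ have opposite signs. Place this member on $u$, $v$ and as many new players as it needs. We will hold the new players at the strategies that define $Q$. On the strategies in $s_u$ and $s_v$ we have
\[
Q=\text{const}+\alpha x_u+\alpha'x_v+\tfrac14\delta_{uv}x_ux_v\enspace,
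\]
where $4\alpha$ and $4\alpha'$ are integers. Let $D>0$ be a common multiple of all nonzero values $|\delta_Q(s,s')|$ that occur in $\Gamma$. Multiply the member by $4D|J_{uv}|/|\delta_{uv}|$. The quadratic term becomes $-DJ_{uv}x_ux_v$, and the linear terms have integer coefficients. Choose the preferences so that the total linear term of $u$ is $-Df_ux_u$, and add constants to make them non-negative.

Finally, for every player, let each unintended strategy have a preference value that exceeds those of her intended strategies by more than the total range of her other terms. Such a strategy is never a best response. So, from a configuration of intended strategies, the new players never move, and the others follow the dynamics of the given game. All the numbers involved are bounded as claimed.
\qed\end{proof}

\subsection{Proof of Lemma~\ref{le:contour}}\label{app:contour}

\begin{proof}
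Draw the site $(i,j)$, for $0\le j\le H$, at height $j$ and horizontal position $i-j/2$ on a cylinder of circumference $N$. Join it to $(i+1,j)$ and, if $j<H$, to $(i,j+1)$ and $(i+1,j+1)$. This gives a triangulation with $2NH$ triangles, each with one horizontal edge. Suppose that row $H$ is dry, and call an edge \emph{mixed} if it has one wet end and one dry end. Every triangle has zero or two mixed edges, and no edge of rows $0$ and $H$ is mixed. So the mixed edges are those crossed by a set of disjoint cycles of the dual graph. Orient these cycles with the wet sites on the right.

A non-horizontal mixed edge is \emph{blocked} if its lower end is wet, and \emph{free} otherwise. Every site is the lower end of two edges, except in row $H$, and the upper end of two edges, except in row $0$. Hence the number of blocked edges minus the number of free edges is $2N$, and some cycle crosses more blocked edges than free ones. Crossing a blocked edge shifts the center of the current triangle horizontally by $1/2$ in one direction. Crossing a free edge shifts it by $1/2$ in the other direction, and crossing a horizontal edge does not shift it. So this cycle winds around the cylinder, and its length $L$ is at least $2N$.

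The cycle never crosses two horizontal edges in a row, so it crosses at least $L/4$ blocked edges. The lower end of a blocked edge is closed. This gives at least $L/8$ closed sites, which are determined by the oriented cycle. They are all closed with probability at most $6^{-L}$. There are at most $2NH\,3^L$ oriented cycles of length $L$, so row $H$ is dry with probability at most
\[
\sum_{L\ge2N}2NH\,3^L6^{-L}=4NH\,4^{-N}\enspace.
\]
\qed\end{proof}

\end{document}
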